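# Ergodicity of Random-Matrix Spectra: Arbitrary Weight and Dyson Index Below Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ levels with Dyson index $\beta$ and an arbitrary one-body weight. For $0<\beta<8$, we prove that bounded observables of disjoint intervals, each holding a bounded mean number of levels, are almost uncorrelated, up to a bounded number of exceptions per interval. The bounds depend neither on $N$ nor on the weight. Every invariant orthogonal, unitary or symplectic ensemble is therefore ergodic for such spectral observables, whether or not its fluctuations are stationary or universal. No explicit rate is obtained. For sufficiently large $\beta$ the statement is false.

---

A random-matrix calculation returns an average over an ensemble, while an experiment returns one spectrum. The two are compared by averaging the data along the spectrum. The comparison is legitimate if, for most members of the ensemble, this running average is close to its ensemble mean. The ensemble is then called ergodic.

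For spectral fluctuations of the Gaussian ensembles, ergodicity goes back to French, Mello and Pandey [1]. Pluhař and Weidenmüller [2] treated general observables of unitary ensembles by supersymmetry. They required a compact connected spectrum with locally stationary fluctuations, and excluded its edges. They noted that soft confining potentials [3] would need a different proof, and they expected their result to extend to the other two symmetry classes.

Later rigorous work follows two routes. The first passes through a universal limit. It covers regular potentials [4] and Wigner matrices [5], and the limiting $\mathrm{Sine}_\beta$ process is now known to be mixing and tail trivial for every $\beta$ [6]. The second admits any weight. It rests on determinantal structure ($\beta=2$) [7] or on log-concavity of a generating polynomial ($\beta\le2$) [8], and does not reach the symplectic case. In this Letter we prove ergodicity of bounded local spectral observables for every weight and every $\beta<8$. To our knowledge, this is new in the whole range $2<\beta<8$.

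The value 8 has a simple origin. Suppose that two interlacing arrangements of the levels compete over a long stretch of the spectrum. One is displaced from the other by a fraction $m\le1/2$ of a spacing. A wall between them in a region of size $R$ costs energy $\frac12\beta m^2\log R$ and gains entropy $\log R$. For $\beta<8$, entropy wins. This is Thouless' argument for the inverse-square Ising chain [9], whose rigorous form is in Ref. [10]. The same balance appears in the prediction of Narayan and Shastry [11] that the lattice log-gas at filling $f$ has a transition at $\beta=2/f^2$. We turn it into a proof for arbitrary weights by coupling two counting functions and exchanging pieces of them, in the spirit of cluster swapping [12].

The levels have the joint distribution

$$
P_N(dx)=Z^{-1}\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N\mu(dx_i).\tag{1}
$$

Here $\mu$ is any $\sigma$-finite Borel measure on $\mathbb R$ with $0<Z<\infty$. It may depend on $N$. An *observable of an interval* $I$ is a measurable function, with values in $[0,1]$, of the set of levels in $I$. Intervals may be unbounded or consist of one point. We write $n(I)$ for the number of levels in $I$, and an overbar for the ensemble average.

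**Theorem.** *Let $0<\beta<8$ and $k,\varepsilon>0$. There is a number $K_0=K_0(\beta,k,\varepsilon)$ such that the following holds for all $N$ and $\mu$. If $F_0,\dots,F_K$ are observables of disjoint intervals $I_0,\dots,I_K$ with $\overline{n(I_j)}\le k$, then*

$$
\bigl|\overline{F_0F_j}-\overline{F_0}\;\overline{F_j}\bigr|\le\varepsilon\tag{2}
$$

*for all but at most $K_0$ of the indices $j\ge1$.*

**Corollary.** *Let $0<\beta<8$.*

*(i) Let $K$ be an integer and let $F(t)$, $0\le t\le K$, be a jointly measurable family of observables of intervals $I(t)$. Assume that $\overline{n(I(t))}\le k$, and that $I(t)$ and $I(t')$ are disjoint for $|t-t'|\ge1$. Then for every $\varepsilon>0$ the running average $\langle F\rangle=K^{-1}\int_0^KF(t)\,dt$ obeys*

$$
\overline{\bigl(\langle F\rangle-\overline{\langle F\rangle}\bigr)^2}\le\varepsilon+\frac{K_0+1}{K}.\tag{3}
$$

*(ii) Order the levels and fix $p$. The variance of $N^{-1}\sum_{j\le N-p}f(x_j,\dots,x_{j+p})$ tends to zero as $N\to\infty$, uniformly in $\mu$ and in measurable $f$ with values in $[0,1]$.*

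The variable $t$ may be any unfolding of the energy. Soft confinement, several cuts, hard and soft edges, and discrete or singular weights are all admitted. Part (ii) covers the distributions of spacings and of spacing ratios. For $\beta\le2$, part (ii) also follows from the spectral gap of Ref. [8], with rate $1/N$.

The exceptional intervals in Eq. (2) need not be close to $I_0$. Soft confinement, for instance, correlates the energies $E$ and $-E$ [13]. The results concern the levels only, and not eigenvectors or external fields. The proof gives no useful estimate of $K_0$. We show at the end that some restriction on $\beta$ is necessary.

We turn to the proof, and fix $0<\beta<8$. It suffices to treat measures $\mu$ carried by a finite set of *sites*. Indeed, write $d\mu=v\,d\nu$ with $\nu$ a probability measure. Replace $\mu$ by masses $v(z_i)/n$ at $n$ independent samples $z_i$ of $\nu$. By the strong law for U-statistics, the average of any given bounded function converges almost surely to its average under Eq. (1). A counterexample thus yields one with finitely many sites, with $k+1$ in place of $k$.

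The sites cut the line into *gaps*. A *height function* is a right-continuous function $h:\mathbb R\to\mathbb Z$ which is constant on the gaps and jumps by 0 or 1 at each site. Its jump points are its levels. Its weight is $w(h)=\prod_{x<y}|x-y|^\beta\prod_x\mu(\{x\})$, with products over the levels. Put

$$
\mathcal C(d_1,d_2)=\iint\frac{d_1(x)\,d_2(y)}{(x-y)^2}\,dx\,dy .
$$

Let $h,h'$ be height functions with $h-h'=d_1+d_2$, where the supports of $d_1$ and $d_2$ are a positive distance apart and one of them is bounded. Then $h-d_1$ and $h'+d_1$ are height functions, and

$$
w(h-d_1)\,w(h'+d_1)=w(h)\,w(h')\,e^{-\beta\mathcal C(d_1,d_2)}.\tag{4}
$$

To see this, let $q_1,q_2$ be the jumps of $d_1,d_2$. The operation interchanges the two occupation numbers wherever $q_1\ne0$. The factors $\mu$ cancel, and the logarithm of the ratio of weights is $-\beta\sum q_1(x)q_2(y)\log|x-y|$. Two integrations by parts give Eq. (4). In particular, if one of the positive and negative parts $d_\pm$ of $h-h'$ has bounded support, then

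$$
w(h\vee h')\,w(h\wedge h')=w(h)\,w(h')\,e^{\beta\mathcal C(d_+,d_-)}\ge w(h)\,w(h').\tag{5}
$$

This is the lattice condition of Ref. [14].

Let $V$ be a finite union of intervals, closed on the left and open on the right, with bounded complement. Let $\xi,\eta$ be height functions such that $\delta=\xi-\eta$ takes only the values 0 and 1 on $V$, and takes different values at $+\infty$ and $-\infty$. Let $A$ and $B$ be the laws proportional to $w$ on the height functions which agree on $V$ with $\xi$ and with $\eta$, respectively. We call $(A,B)$ a *pair*, and a *pair on $J$* if the complement of $V$ is an interval $J$. We write $A(f)$ for expectations.

The ensembles $(P_{N+1},P_N)$ form a pair: take for $V$ two distant rays, and let both heights start from zero. If $(A,B)$ is a pair, so is $(B+1,A)$, with $1-\delta$ in place of $\delta$. Here $B+1$ is the law of $h+1$ under $B$.

**Lemma 1.** *Every pair has a coupling $X\sim A$, $Y\sim B$ with $X-Y\in\{0,1\}$ everywhere.*

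*Proof.* We use Holley's method [14]. Repeatedly choose a random gap disjoint from $V$, and resample its height given all the others. The permitted values form a set $\{a\}$ or $\{a,a+1\}$, whose two ends increase with the neighboring heights. For given $a$, the odds of $a+1$ increase with the other heights, by Eq. (5). Updates by a common quantile therefore preserve order. They also commute with $h\mapsto h+1$, so they preserve $Y\le X\le Y+1$.

Start from $Y=\eta$ and $X=\eta\vee(\xi\wedge(\eta+1))$. Each of the two chains is irreducible. Indeed, a maximal run of gaps on which $h$ lies below the highest admissible function starts at an empty site and ends at an occupied one, so it contains a gap which can be raised. A limit point of the time-averaged joint law is the required coupling. ∎

We shall *reveal* $X$ and $Y$ in finitely many steps. In each step we choose a new set $U$ on the basis of the earlier steps. We then draw $X|_U$ and $Y|_U$ from a coupling of their conditional laws, each given its own revealed values. Unless stated otherwise, we use a fixed choice of the coupling in Lemma 1. We write $\delta=X-Y$ and call it the *color*. As long as only the colors 0 and 1 have appeared, the two conditional laws again form a pair. The mean density of color 1 in an interval $J$ is

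$$
m(J)=|J|^{-1}\int_J\bigl[A(h(x))-B(h(x))\bigr]dx\in[0,1].
$$

We compare $A$ and $B$ in three ways. The *overlap* of the heights on an interval $Q$ is

$$
o_Q=\sum_\zeta\min\{A(h|_Q=\zeta),\,B(h|_Q=\zeta)\}.
$$

It increases when $Q$ shrinks. For the laws $A_I,B_I$ of the *levels* in $I$, let $\tau_I$ be the total variation distance and let $\alpha_I=\sum\sqrt{A_IB_I}$. We have the standard bounds $\tau_I^2\le2(1-\alpha_I)$ and $\alpha_I^2\le2(1-\tau_I)$. By concavity, revealing cannot increase the expectations of $o_Q$, $\alpha_I$ or $1-\tau_I$.

Suppose that a procedure ends with a fixed set $\Omega$ revealed, the parts of $V$ counting as its first steps. Suppose also that each set $U$ is declared, *before* it is revealed, to be either *kept* or *exchanged with shift $s$*. Define $(X',Y')=(X,Y)$ on kept sets and $(X',Y')=(Y+s,X-s)$ on exchanged sets.

**Lemma 2.** *(a) Let $c,d$ be nonnegative weights on the functions $\Omega\to\mathbb Z$, with total sums $|c|,|d|$. Then*

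$$
\mathbb E\left[\frac{c(X')\,d(Y')}{A(h|_\Omega=X)\,B(h|_\Omega=Y)}\right]^{1/2}\le(|c|\,|d|)^{1/2},\tag{6}
$$

*the square root being taken inside the expectation.*

*(b) Let $\Omega=\mathbb R$ and let $V$ be kept. Let $\mathcal G$ be an event on which $X',Y'$ are height functions whose levels in $I$ are those of $Y,X$, respectively. With $\rho=w(X')w(Y')/[w(X)w(Y)]$,*

$$
\alpha_I\ge\mathbb E[\rho^{1/4};\mathcal G].\tag{7}
$$

*Proof.* (a) Let $c_n$ be the sum of $c$ over the functions which agree with $X'$ on the first $n$ sets. Let $p_n$ be the product of the conditional probabilities of the values given to $X'$ in these steps. They are computed from $A$ on kept sets and from $B$ on exchanged sets. Summing over the possible values in one step shows that $c_n/p_n$ is a supermartingale starting from $|c|$. The same holds for the analogous ratio $d_n/p_n'$ built from $Y'$. At the end, $p_np_n'$ is the denominator in Eq. (6). Now apply the Cauchy–Schwarz inequality.

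(b) Let $f=(B_I/A_I)^{1/2}$ and $g=1/f$, both set to zero where $A_IB_I=0$. Then $A(f)=B(g)=\alpha_I$. Part (a), with $c=fA$ and $d=gB$, gives

$$
\mathbb E\bigl[\rho^{1/2}\sqrt{f(Y)g(X)};\mathcal G\bigr]\le\alpha_I .
$$

Also $\mathbb E\sqrt{f(X)g(Y)}\le\alpha_I$. On $\mathcal G$ we have $f(X)g(X)f(Y)g(Y)=1$, so Cauchy–Schwarz gives Eq. (7). ∎

We now come to the energy–entropy estimate. The *$L$ cells* of an interval are its $L$ equal half-open parts.

**Lemma 3.** *There are $t>1/2$ and $L$, depending only on $\beta$, such that every pair on an interval $J$ with $m(J)\le t$ has $o_Q\ge1/L$ for one of the $L$ cells $Q$ of $J$.*

*Proof.* Let $Z(\xi,\eta)$ be the total weight of the height functions equal to $\xi$ left of $J$ and to $\eta$ right of $J$. Let $\mathcal C_J$ be the integral of $\delta(x)\delta(y)/(x-y)^2$ over $x$ left of $J$ and $y$ right of $J$. It is finite because $\delta$ vanishes at one end of the line. We measure the weight of a wall inside $J$ by

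$$
W=\left[\frac{Z(\xi,\eta)\,Z(\eta,\xi)}{Z(\xi,\xi)\,Z(\eta,\eta)}\right]^{1/2}e^{\beta\mathcal C_J/2}.
$$

If $h$ and $h'$ are counted in $Z(\xi,\eta)$ and $Z(\eta,\xi)$, then $h\vee h'$ and $h\wedge h'$ are counted in $Z(\xi,\xi)$ and $Z(\eta,\eta)$, and $\mathcal C(d_+,d_-)\ge\mathcal C_J$. The four functions theorem [15] states that an inequality $f_1(h)f_2(h')\le f_3(h\vee h')f_4(h\wedge h')$ between nonnegative functions on a finite distributive lattice passes to their total sums. With Eq. (5), it gives $W\le1$.

Let $J_1,\dots,J_R$ be the $R$ cells of $J$, where $R$ is fixed below. Let $O_n$ be the sum of the overlaps on the $R^n$ cells of $J$. For any colors 0 and 1 inside $J$, direct integration gives

$$
0\le\Gamma_i:=\mathcal C_{J_i}-\mathcal C_J\le\log R .
$$

We derive two lower bounds on $W$. For the first, reveal $J_i$ by a maximal coupling, so that $\delta=0$ there with probability $o_{J_i}$. On this event use Lemma 1 for the rest, and otherwise any coupling. Exchange everything right of $J_i$ with shift 0, and keep the rest. Take for $c$ and $d$ the weights summed in $Z(\xi,\eta)$ and $Z(\eta,\xi)$. Equations (4) and (6) give

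$$
W\ge R^{-\beta/2}o_{J_i}.\tag{8}
$$

For the second bound, let procedure $i$ reveal $J_1,\dots,J_{i-1}$ in this order, and then the part of $J$ right of $J_i$. Denote its expectation by $\mathbb E_i$. It leaves a random pair on $J_i$, with wall weight $W_i$ and mean density $m_i$.

Choose events $T_j$, depending on $h|_{J_j}$, with $A(T_j^c)+B(T_j)=o_{J_j}$. Let $\mathcal G_i$ be the event that $X\in T_j$ and $Y\notin T_j$ for all $j\ne i$. It fails with probability at most $O_1$. Let $S_i$ consist of the functions which lie in $T_j$ for all $j<i$ and outside $T_j$ for all $j>i$. Define $S_i'$ by the opposite conditions.

Keep the left of $J_i$ and exchange the right with shift 0. On $\mathcal G_i$ we then have $X'\in S_i$ and $Y'\in S_i'$. Apply Eq. (6) on $\Omega=\mathbb R\setminus J_i$, with the previous weights restricted to $S_i$ and $S_i'$ and summed over the heights in $J_i$. This gives

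$$
\mathbb E_i\bigl[W_ie^{-\beta\mathcal C_{J_i}/2};\mathcal G_i\bigr]\le\left[\frac{Z(\xi,\eta;S_i)\,Z(\eta,\xi;S_i')}{Z(\xi,\xi)\,Z(\eta,\eta)}\right]^{1/2}.
$$

A function lies in at most two of the sets $S_i$, and in at most two of the $S_i'$. Summing over $i$ and using Cauchy–Schwarz, we obtain

$$
2W\ge\sum_{i=1}^R\mathbb E_i\bigl[W_ie^{-\beta\Gamma_i/2};\mathcal G_i\bigr].\tag{9}
$$

Next we estimate $\Gamma_i$. Put $m=m(J)$, $\sigma_i=\mathbb E_i|m_i-m|$ and $\sigma=R^{-1}\sum\sigma_i$. Let $\mathbb E$ include a uniform choice of $i$, so that $\mathbb Em_i=m$. Let $\delta_j$ be the average of $\delta$ over $J_j$. For $j<i<l$, procedures $i$ and $l$ share their first $j$ steps. Given these steps, $\delta_l$ in the former and $m_l$ in the latter have the same mean. Hence

$$
\mathbb E_i[\delta_j\delta_l]=\mathbb E_l[\delta_jm_l]\le m\,\mathbb E_jm_j+\sigma_l\le m^2+\sigma_j+\sigma_l .
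$$

The cells $J_j,J_l$ contribute at most $\delta_j\delta_l/(l-j-1)^2$ to $\Gamma_i$, and they do so for $l-j-1$ values of $i$. The region with $x$ left of $J$ and $y$ in $J$ contributes at most $\log(R/i)$, whose average over $i$ is at most 1. The mirror region behaves in the same way. Therefore

$$
\mathbb E\Gamma_i\le(m^2+2\sigma)(1+\log R)+2.\tag{10}
$$

Since $\beta<8$, we can choose $\theta\in(1/2,1)$ and $\sigma_0>0$ with $\frac\beta2(\theta^2+2\sigma_0)<1$. Then choose $R\ge2/(1-\theta)$ so large that

$$
\tfrac\beta2\bigl[(\theta^2+2\sigma_0)(1+\log R)+2\bigr]+1\le\log(R/4).
$$

Put $\phi(m)=(\theta-m)_+^M$. We claim that for $M$ large enough, depending only on these constants,

$$
\sum_{i=1}^R\mathbb E_i\bigl[\phi(m_i)e^{-\beta\Gamma_i/2}\bigr]\ge4\phi(m).\tag{11}
$$

We may assume $m<\theta$. Put $g=\beta\Gamma_i/2$ and $\ell=\frac\beta2\log R$, so that $0\le g\le\ell$. Suppose first that $\sigma\le\sigma_0$. For $M-1\ge\max(\ell,\ell^2)$, Hölder's inequality and the bound $e^x\le1+x+x^2$ on $[0,1]$ give

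$$
\mathbb E[\phi(m_i)e^{-g}]\ge\bigl(\mathbb E(\theta-m_i)_+\bigr)^M\bigl(\mathbb Ee^{g/(M-1)}\bigr)^{1-M}\ge\phi(m)\,e^{-\mathbb Eg-1}.
$$

Equation (11) then follows from Eq. (10). Suppose instead that $\sigma>\sigma_0$. Then $\mathbb E(m-m_i)_+>\sigma_0/2$, so $m_i\le m-\sigma_0/4$ with probability at least $\sigma_0/4$. The left side of Eq. (11) is at least

$$
R\,(\sigma_0/4)\,e^{-\ell}\,(1+\sigma_0/4)^M\phi(m),
$$

which suffices for large $M$. This proves the claim.

Suppose that $W+bO_n\ge a\phi(m)$ holds for all pairs left on the cells $J_i$, with constants $a,b\ge0$. Equations (9) and (11), together with the concavity of the overlap, then give for the pair on $J$

$$
W+\tfrac12\,(aR\,O_1+b\,O_{n+1})\ge2a\,\phi(m).\tag{12}
$$

We first use this with $b=0$ and $a=a_0:=R^{-2-\beta/2}$. By Eq. (8), $a_0RO_1\le W$. The bound $W\ge a_0\phi(m)$ therefore passes from the cells to $J$.

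This bound holds when the closure of $J$ contains at most one site. In that case $\delta$ is deterministic on $J$ and has at most one jump. If $m<\theta$, it vanishes on a whole cell, and Eq. (8) applies. As there are finitely many sites, induction on the number of subdivisions proves $W\ge a_0\phi(m)$ for all pairs on all intervals.

We now use Eq. (12) again, with $O_1\le O_{n+1}$. Induction on $n$ yields constants $b_n>0$ such that

$$
W+b_nO_n\ge2^na_0\,\phi(m)
$$

for all pairs on all intervals. Fix $t\in(1/2,\theta)$ and $n$ with $2^na_0\phi(t)\ge2$. Since $W\le1$, the condition $m\le t$ implies $O_n\ge1/b_n$. Any multiple $L$ of $R^n$ exceeding $b_nR^n$ proves the lemma. ∎

The next step removes the restriction to densities of at most about one half.

**Lemma 4.** *For every $\kappa>0$ there are $L\ge2$ and $c>0$ with the following property. Let $(A,B)$ be a pair, and let $J$ be an interval disjoint from $V$ in which the color $s\in\{0,1\}$ has mean density at least $\kappa$. Then one of the $L$ cells of $J$ can be revealed so that, with probability at least $c$, it has color $s$ throughout.*

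*Proof.* Let $m_*$ be the supremum of the numbers $t\le1$ for which the conclusion of Lemma 3 holds with some $L$. It suffices to show that $m_*=1$. Indeed, by symmetry we may take $s=0$. If the complement of $J$ is revealed, the new pair has $m\le1-\kappa/2$ with probability at least $\kappa/2$. By concavity, the original pair then has overlap at least $\kappa/(2L^2)$ on some cell. We reveal that cell by a maximal coupling.

Suppose that $m_*<1$. We know that $m_*>1/2$. Call a sequence of pairs on a fixed interval *singular* if $o_Q\to0$ for every fixed subinterval $Q$. Sites and weights may vary along the sequence. Every singular sequence has $\liminf m\ge m_*$. By the definition of $m_*$ and affine invariance, there is a singular sequence on $[0,3)$ with $m\to m_*$.

Any singular sequence with $m\to m_*$ has a flat density profile. To see this, reveal the complement of a subinterval $Q$, and let $m_Q$ be the density of the resulting pair. Its overlaps tend to zero in mean. Hence $\mathbb P(m_Q\le t)\to0$ for every $t<m_*$. This applies also to the complementary subintervals, and $\mathbb Em_Q=m(Q)$. Therefore

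$$
m(Q)\to m_*,\qquad m_Q\to m_*\ \text{ in probability}.\tag{13}
$$

Reveal $[0,2)$. By Eq. (13), eventually $\int_0^1\delta\ge1/4$ with probability at least $1/4$. A diagonal choice of outcomes gives a singular sequence $(A,B)$ on $J=[2,3)$ with $m\to m_*$ and $\int_0^1\delta\ge1/4$. We shall show that averages of the height do not fluctuate along this sequence.

Add two new sites $z\in(-\frac12,0)$ and $z'\in(1,\frac32)$. Let $z$ be occupied and $z'$ empty in both $\xi$ and $\eta$, and divide the old weights by $|x-z|^\beta$. On $J$ this only raises both heights by one. Put $S=\{\delta=1\}\cap[z,z')$. Then $\xi-1_S$ is a height function. Using it in place of $\xi$ gives a new pair $(\tilde A,B)$ on $J$, with density $\tilde m$.

By Eq. (4), the laws of $h|_J$ satisfy $\tilde A\propto e^{-u}A$, where

$$
u=\int_J\psi h,\qquad\psi(x)=\beta\int_S\frac{dy}{(x-y)^2}.
$$

The function $\psi$ lies between two fixed positive constants on $J$. Let $A_r\propto e^{-ru}A$ for $0\le r\le1$. By Eq. (5) and the FKG inequality [14], any two heights have nonnegative covariance under $A_r$. In particular $A(h(x))\ge\tilde A(h(x))$, and

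$$
\Delta:=\int_0^1\operatorname{Var}_{A_r}(u)\,dr=A(u)-\tilde A(u)\le(m-\tilde m)\sup_J\psi .
$$

The relative entropy of $A_r$ with respect to $A$ is $\int_0^rv\operatorname{Var}_{A_v}(u)\,dv\le\Delta$. Since $\Delta$ is bounded, events of vanishing $A$-probability have vanishing $\tilde A$-probability. Thus $(\tilde A,B)$ is singular. It follows that $\liminf\tilde m\ge m_*$, and hence $\Delta\to0$.

Choose $r$ with $\operatorname{Var}_{A_r}(u)\le\Delta$. As the covariances are nonnegative, $\operatorname{Var}_{A_r}(\int_Qh)\to0$ for every subinterval $Q$. By Pinsker's inequality, $A_r-A\to0$ in total variation. So under $A$, the average of $h$ over $Q$ differs from a deterministic number by a quantity tending to zero in probability. The same holds under $B$: take $z$ empty and $z'$ occupied, and use $\eta+1_S$.

By Lemma 1 and Eq. (13), the difference of the two deterministic numbers tends to $m_*\ne1$. Thus $A$ and $B+1$ have vanishing overlap on every $Q$. The sequence $(B+1,A)$ is then singular, with density tending to $1-m_*<m_*$. This is a contradiction. ∎

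Call an interval *monochrome* if $\delta\equiv0$ or $\delta\equiv1$ on it. If we do not prescribe the color, the probability in Lemma 4 can be brought close to one.

**Lemma 5.** *For every $\varepsilon>0$ there is $L$ with the following property. For every pair and every interval $J$ disjoint from $V$, one of the $L$ cells of $J$ can be revealed so that it is monochrome with probability at least $1-\varepsilon$.*

*Proof.* Let $L_0,c_0$ be the constants of Lemma 4 for $\kappa=1/2$, and put $L=L_0^{r^2}$. In this proof, the levels of a cell are those in its interior. For each of the $L$ cells $Q$ choose an observable $F_Q$ with $A(F_Q)-B(F_Q)=\tau_Q$. For a union $H$ of cells, let $f_H$ be the average of the $F_Q$ with $Q\subset H$.

Let $H_0=J$, and let $H_{n+1}$ be chosen uniformly among the $L_0$ cells of $H_n$. For fixed $h$, the sequence $f_n=f_{H_n}$, $n\le r^2$, is a martingale with values in $[0,1]$. Hence for some $n\in\{0,r,\dots,r^2-r\}$,

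$$
\mathbb E\bigl[A((f_{n+r}-f_n)^2)+B((f_{n+r}-f_n)^2)\bigr]\le2/r .
$$

Put $H=H_{n+r-1}$. Let $g$ be $f_n$ with the terms inside $H$ replaced by zero, so that $0\le f_n-g\le L_0^{1-r}$. Reveal the complement of $H$. This determines $g(X)$ and $g(Y)$ and leaves a pair $(A',B')$. One of the two colors has mean density at least $1/2$ in $H$. By Lemma 4, the levels in one of the $L_0$ cells $H'$ of $H$ can therefore be made to agree with probability at least $c_0$. Consequently

$$
c_0\,|g(X)-g(Y)|\le A'(|f_{H'}-g|)+B'(|f_{H'}-g|).
$$

Bound the right side by its sum over all $L_0$ choices of $H'$, and take expectations. We obtain

$$
\frac1L\sum_Q\tau_Q=\mathbb E\bigl[A(f_n)-B(f_n)\bigr]\le\frac{2L_0}{c_0}\bigl(r^{-1/2}+L_0^{1-r}\bigr)+L_0^{1-r}.
$$

For large $r$, some cell $Q$ thus has $\tau_Q\le\varepsilon$.

Couple the levels in this cell maximally. When they agree, delete the sites in its interior, absorb the common levels into the weights of the other sites, and subtract their counting function from both heights. The conditional laws then form a pair. By Lemma 1, the heights on $Q$ can be coupled with difference 0 or 1. That difference is constant on $Q$. ∎

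So far the intervals have had equal lengths. The next lemma connects different scales. It says that if $A$ and $B$ differ on one interval with few levels, then they cannot be told apart with certainty at smaller scales.

**Lemma 6.** *For all $\varepsilon,k>0$ there is $c>0$ with the following property. Let $I$ be an interval with endpoints $0<a\le b$, let $G=[0,a/8]$, and let $(A,B)$ be a pair with $V\cap[-8b,4b]=\emptyset$. If $\tau_I\ge\varepsilon$ and $A(n(I))\le k$, then $\alpha_G\ge c$.*

*Proof.* All constants below depend only on $\beta,\varepsilon,k$. Let $\lambda$ be the measure $dx/x$, and let $L_1$ be given by Lemma 5 for the error $\varepsilon^2/16$. Reveal one of the $L_1$ cells of $[a/4,a/2)$, called $Q_1$, and then one of the $L_1$ cells of $[2b,4b)$, called $Q_2$. Except with probability $\varepsilon^2/8$, both are monochrome; we call this success. After a failure, here or later, we finish with an arbitrary coupling.

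Let $s$ be the color of $Q_1$, and let $H$ be the interval between $Q_1$ and $Q_2$. Reveal $[a,b)$ gap by gap from left to right. At this stage let

$$
\kappa=\mathbb E\bigl[\lambda(\{\delta\ne s\}\cap(H\cup Q_2))\,\big|\,\text{revealed values}\bigr].
$$

We complete the procedure in two different ways.

In the first completion, we reveal the rest. We exchange $H$ with shift $s$ and keep its complement. Every $x\in H$ is at distance at least $x/(2L_1)$ from the complement of $Q_1\cup H\cup Q_2$. If $Q_2$ has color $s$, Eq. (4) therefore gives

$$
1-\rho^{1/4}\le\beta L_1\,\lambda(\{\delta\ne s\}\cap H).
$$

If $Q_2$ has the other color, then $\kappa\ge\lambda(Q_2)\ge1/(2L_1)$. By Eq. (7),

$$
\varepsilon^2/2\le1-\alpha_I\le\varepsilon^2/8+\mathbb E[\min(1,8L_1\kappa);\text{success}].
$$

So with probability at least $\varepsilon^2/4$ we have success and $\kappa\ge\kappa_0:=\varepsilon^2/(64L_1)$.

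Every upward jump of $\delta$ is a level of $X$. By Markov's inequality, with probability at least $\varepsilon^2/8$ we have in addition that $[a,b)$ consists of at most $p=2\lceil8k/\varepsilon^2\rceil+2$ maximal monochrome pieces.

The second completion starts from this event. One of four sets contributes at least $\kappa_0/4$ to $\kappa$: the part $H^-$ of $H$ left of $[a,b)$, the interval $[a,b)$, the part $H^+$ of $H$ right of it, or $Q_2$. Suppose it is $H^\pm$. The ratio of the endpoints of this interval lies between 2 and 4, so the color $1-s$ has mean density at least $\kappa_0/12$ in it. In that case we use Lemma 4 to reveal a cell $Q^\pm$ of $H^\pm$, which has color $1-s$ with probability bounded below.

Call one of the revealed monochrome intervals ($Q_1$, $Q_2$, $Q^\pm$, or a piece of $[a,b)$) *large* if its $\lambda$-measure is at least $\lambda_0$. For a sufficiently small constant $\lambda_0\le1/p$, both colors occur among the large intervals in each of the four cases.

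The part of $[a/4,4b)$ not covered by large intervals has $\lambda$-measure at most $\log16+1<4$. Hence there are two consecutive large intervals of different colors at $\lambda$-distance less than 4. Let $r$ be the right endpoint of the first. Each of the two contains a subinterval of $[e^{-5}r,e^5r]$ of length at least $\lambda_0e^{-5}r$.

Now apply Lemma 4 to $[-2r,-r)$, for a color $s'$ of mean density at least $1/2$. With probability at least $c_0$, this reveals a cell $Q_0$ of length $r/L_0$ and color $s'$. One of the two large intervals, say $Q$, has the same color. Reveal the rest of the line, and exchange the interval between $Q_0$ and $Q$ with shift $s'$. This interval contains $G$ in its interior. By Eq. (4),

$$
\rho\ge\exp\bigl[-\beta(2+e^5)(L_0+e^5/\lambda_0)\bigr].\tag{14}
$$

Lemma 2 requires the exchange to be declared in advance. We therefore guess $s'$ and the name of $Q$ at the outset, uniformly and independently of everything else. The possible names, in their order on the line, are $Q_1$, $Q^-$, the $i$th piece of $[a,b)$ for $i\le p$, $Q^+$ and $Q_2$.

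In the steps before $Q_0$, we exchange the sets which lie left of the named interval, using the guessed shift, and keep the others. If the name is the $i$th piece, we exchange the gaps of $[a,b)$ until that piece has appeared. Its first gap is then exchanged too, which has no effect when its color is $s'$. We keep $Q_0$, and the later steps can be declared directly.

The declarations do not affect the law of $(X,Y)$, and the guess is right with probability $1/(2p+8)$. Equation (14) thus holds on an event of probability bounded below. Equation (7), applied to $G$, completes the proof. ∎

We can now show that one additional level changes the statistics in only a bounded number of places.

**Lemma 7.** *For all $\varepsilon,k>0$ there is $K_1(\varepsilon,k)$ with the following property. For $(A,B)=(P_{N+1},P_N)$, with any $N$ and any sites and weights, at most $K_1$ disjoint intervals satisfy both $\tau_I\ge\varepsilon$ and $A(n(I))\le k$.*

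*Proof.* Suppose that there are very many such intervals. Choose a point $t_i$ in every second one, in increasing order. Classify the triples $i<j<l$ according to whether $t_l-t_j\ge t_j-t_i$. Ramsey's theorem gives a long subsequence whose triples are all of one class. Along it, the distances from the first point, or those from the last, at least double at each step.

After a translation and possibly a reflection, we can therefore extract many of the intervals with $\inf I_1>0$ and $\inf I_{j+1}\ge8\sup I_j$. Choose observables $F_j$ of $I_j$ with $A(F_j)-B(F_j)\ge\varepsilon$.

Let $n$ be large. By Ramsey's theorem for pairs, we may keep $3n$ intervals such that the numbers $A(F_iF_j)$, $i\ne j$, differ from each other by at most $1/n$, and likewise for $B$. Let $f_1,f_2,f_3$ be the averages of the $F_j$ over the first, middle and last $n$ intervals. Under either law, $(f_1-f_3)^2$ and $(f_2-f_3)^2$ have mean at most $4/n$.

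Place the two rays of $V$ sufficiently far away, and reveal $[5\sup I_{2n},\infty)$. This determines $D=f_3(X)-f_3(Y)$ and leaves a pair $(A',B')$. Put

$$
e=\sum_{r=1,2}\bigl[A'(|f_r-f_3|)+B'(|f_r-f_3|)\bigr],\qquad\nu=\frac1n\sum_{n<j\le2n}A'(n(I_j)).
$$

We have $\mathbb ED\ge\varepsilon$, $D\le1$, $\mathbb Ee\le8/\sqrt n$ and $\mathbb E\nu\le k$. By Markov's inequality, some outcome satisfies

$$
D\ge\varepsilon/2,\qquad e\le64/(\varepsilon\sqrt n),\qquad\nu\le8k/\varepsilon .
$$

Consider the pair $(A',B')$ for this outcome. The average of $\tau_{I_j}$ over the middle intervals is at least $D-e$, which exceeds $\varepsilon/4$ for large $n$. One of these intervals therefore has $\tau_{I_j}\ge\varepsilon/8$ and $A'(n(I_j))\le128k/\varepsilon^2$. Lemma 6 gives $1-\tau_G\ge c^2/2$, with $c$ independent of $n$, for an interval $G$ containing $I_1,\dots,I_n$.

On the other hand, $f_1$ is an observable of $G$. A maximal coupling on $G$ thus gives $(1-\tau_G)D\le e$. The two bounds are incompatible for large $n$. ∎

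*Proof of the Theorem.* Discard the indices which satisfy Eq. (2), and let $K$ be the number of those left. Given the set $\zeta$ of levels in $I_0$, the other levels form an ensemble $P^\zeta$ of type (1) on the sites outside $I_0$. It has $N-|\zeta|$ levels and the weight $\mu(\{x\})\prod_{z\in\zeta}|x-z|^\beta$.

Compare $\zeta$ with $\zeta\cup\{z\}$, and substitute $y=-1/(x-z)$. Since

$$
|x-x'|=|y-y'|\,|x-z|\,|x'-z|,
$$

the two laws become $P_{n+1}$ and $P_n$ with one and the same weight, where $n=N-|\zeta|-1$. The intervals $I_1,\dots,I_K$ remain disjoint intervals. Lemma 7 therefore applies to such a step. By Lemma 1, the step changes the mean number of levels in each $I_j$ by at most one.

Any two possible sets $\zeta,\zeta'$ are joined by at most $|\zeta|+|\zeta'|$ such steps. The order of additions and removals can be chosen so that the number of outer levels stays between zero and the number of outer sites.

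Take $\zeta,\zeta'$ to be independent samples. The left side of Eq. (2) is at most $\mathbb E\,\tau_{I_j}(P^\zeta,P^{\zeta'})$. Except with probability $3k/k_1$, the three numbers $|\zeta|$, $|\zeta'|$ and $P^\zeta(n(I_j))$ are at most $k_1$. In that case the chain has at most $2k_1$ steps, and the mean of $n(I_j)$ is at most $3k_1$ along it. Averaging over $j$ and applying Lemma 7 to each step, we find for all $k_1,\varepsilon_1>0$

$$
\varepsilon\le\frac{3k}{k_1}+2k_1\left[\varepsilon_1+\frac{K_1(\varepsilon_1,3k_1)}{K}\right].
$$

The choice $k_1=9k/\varepsilon$, $\varepsilon_1=\varepsilon/(6k_1)$ bounds $K$. ∎

*Proof of the Corollary.* For (i), write $\langle F\rangle=\int_0^1K^{-1}\sum_{j=0}^{K-1}F(t+j)\,dt$. By the Theorem, the variance of the integrand is at most the right side of Eq. (3). The variance is convex, so Eq. (3) follows.

For (ii) we may again assume that there are finitely many sites. Take $I_0=\{z\}$ in the preceding proof. Since $I\setminus\{z\}$ consists of at most two intervals, conditioning on a level at $z$ raises the mean of $n(I)$ by at most 3. Hence

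$$
\overline{n(I)^2}\le\overline{n(I)}\,\bigl(\overline{n(I)}+3\bigr).
$$

Divide the line into at most $N/k+1$ intervals with $\overline{n(I)}\le k+1$. At most $pN/k$ terms of the sum involve more than one interval. The terms within an interval $I$ add up to a function of its levels which is bounded by $n(I)$. Truncating these functions at $T$ changes the total by at most $N(k+4)/T$ in mean. By the Theorem, the truncated total has variance $o(N^2)$, uniformly in $\mu$ and $f$. Now let $N$, $T$ and $k$ tend to infinity, in this order. ∎

We turn to large $\beta$, and use the half-filled lattice gas of Ref. [11].

**Proposition.** *For all sufficiently large $\beta$, the conclusion of the Theorem is false, and so is Eq. (3).*

*Proof.* Place $N$ particles on the $2N$th roots of unity $\omega^j$, with weight $\prod|\omega^i-\omega^j|^\beta$. A stereographic projection turns this into an ensemble of type (1). Write the occupation numbers as $n_j=(1+\sigma_j)/2$. Put $\sigma_j=\varphi_j-\varphi_{j-1}$, where $\varphi$ is periodic and defined up to a constant.

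Let $g(r)=\log|1-\omega^r|$ for $r\ne0$. The weight is proportional to $\exp[\frac\beta8\sum_{i,j}\sigma_i\sigma_jg(i-j)]$, with $g(0)$ arbitrary. Summation by parts turns it into

$$
\exp\Bigl[\tfrac\beta8\sum_{a,b}U_{a-b}\,\varphi_a\varphi_b\Bigr],\qquad U_r=2g(r)-g(r+1)-g(r-1).
$$

Choose $g(0)$ so that $U_{\pm1}=0$. For $2\le r\le2N-2$,

$$
U_r=-\log\left[1-\frac{\sin^2(\pi/2N)}{\sin^2(\pi r/2N)}\right]\ge\frac1{r^2}.
$$

Fix an index $o$, normalize $\varphi_o=0$, and condition on all the $|\varphi_a|$. The signs of the nonzero $\varphi_a$ form a ferromagnetic Ising model, with infinite coupling between neighbors. For odd $a-o$ we have $|\varphi_a|\ge1$. By Griffiths' inequality, the signs at these indices are at least as correlated as in the Ising chain with couplings $\beta/(16r^2)$ and free ends.

In the infinite-volume limit, the two-point function of that chain tends to one as $\beta\to\infty$, uniformly in the distance. Indeed, it is at least the connection probability in independent percolation with bond probabilities $1-e^{-\beta/(16r^2)}$ [10]. For large $\beta$ this model has a unique infinite cluster [16], so the connection probability is at least the square of the cluster density. Superposing independent copies shows that this density tends to one.

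Apply this with $o=-1$ and then with $o=2j$. For fixed $j$, large $\beta$ and $N\to\infty$, with probability at least $3/4$,

$$
\sigma_0=\operatorname{sgn}(\varphi_0-\varphi_{-1})=\operatorname{sgn}(\varphi_{2j}-\varphi_{-1})=\operatorname{sgn}(\varphi_{2j}-\varphi_{2j-1})=\sigma_{2j}.
$$

For any given $K$ and large enough $N$, the observables $n_0,n_2,\dots,n_{2K}$ thus have pairwise covariances of at least $1/8$. ∎

To summarize, for $0<\beta<8$ the ergodicity of bounded local spectral observables follows from level repulsion alone, uniformly in the weight. This range contains all three of Dyson's symmetry classes. The property is lost for large $\beta$. If the half-filled lattice gas crystallizes at $\beta=8$, as predicted in Ref. [11], then our range is optimal up to its endpoint. We have not proved this.

---

[1] J. B. French, P. A. Mello and A. Pandey, Phys. Lett. B **80**, 17 (1978); A. Pandey, Ann. Phys. (N.Y.) **119**, 170 (1979).

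[2] Z. Pluhař and H. A. Weidenmüller, Phys. Rev. Lett. **84**, 2833 (2000), arXiv:cond-mat/9912458.

[3] K. A. Muttalib, Y. Chen, M. E. H. Ismail and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).

[4] P. Bourgade, L. Erdős and H.-T. Yau, arXiv:1104.2272; T. Kriecherbauer and K. Schubert, arXiv:1510.06597.

[5] G. Cipolloni, L. Erdős and D. Schröder, arXiv:2106.10200.

[6] L. Dumaz and M. Malvy, arXiv:2603.15289; T. Assiotis and K. Suzuki, arXiv:2610.10849.

[7] R. Pemantle and Y. Peres, Combin. Probab. Comput. **23**, 140 (2014); J. Breuer and M. Duits, Adv. Math. **265**, 441 (2014).

[8] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, arXiv:1811.01816, Theorem 1.1 and Corollary 1.8.

[9] D. J. Thouless, Phys. Rev. **187**, 732 (1969).

[10] M. Aizenman, J. T. Chayes, L. Chayes and C. M. Newman, J. Stat. Phys. **50**, 1 (1988).

[11] O. Narayan and B. S. Shastry, arXiv:cond-mat/9812067.

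[12] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).

[13] C. M. Canali and V. E. Kravtsov, Phys. Rev. E **51**, R5185 (1995).

[14] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971); R. Holley, *ibid.* **36**, 227 (1974).

[15] R. Ahlswede and D. E. Daykin, Z. Wahrsch. Verw. Gebiete **43**, 183 (1978).

[16] C. M. Newman and L. S. Schulman, Commun. Math. Phys. **104**, 547 (1986); M. Aizenman, H. Kesten and C. M. Newman, *ibid.* **111**, 505 (1987).
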